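\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mc}{\mathcal}
\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\DTC}{DTC}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Distribution-Preserving Lossy Compression\\ Without a Generative Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distribution-preserving lossy compression asks for reconstructions that follow the law of the source, and known solutions start from a model of that law. We show that no model is needed. For every positive rate and every $\eps>0$ we construct one sequence of codes, using neither training data nor common randomness, that works for all stationary finite-alphabet sources. The per-pixel Wasserstein distance between the laws of the whole image and of its reconstruction tends to zero, and the mean squared error comes within $\eps$ of the optimum for a known source. Both qualifications are necessary. At vanishing rate, where the task becomes generative modeling, it takes exponentially many training images. And, in contrast to classical universal compression, $\eps$ cannot be zero. Finally, we determine up to absolute constants how the worst-case distribution mismatch depends on the rate and on the block entropies of the source.
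\end{abstract}

\section{Introduction}

Tschannen, Agustsson, and Lucic \cite{dplc} posed the problem of \emph{distribution-preserving lossy compression} (DPLC): minimize distortion at a given rate while the reconstruction keeps the law of the source. They proposed to learn a generator first and then to encode into its latent space. By their Theorem~1, the Wasserstein distance between source and reconstruction then equals the error of the generator, whatever the rate. Generative codecs have since become practical \cite{hific}, and the fundamental limits for a \emph{known} source are well understood \cite{blau,yan21,wagner,overview}. In particular, without common randomness, preserving the distribution exactly doubles the optimal mean squared error (MSE).

In practice the source is not known. For ordinary lossy compression this costs nothing asymptotically: by Ziv's theorem \cite{ziv}, one sequence of codes is optimal for all stationary ergodic sources. For DPLC the outlook seems worse. Its zero-rate case is generative modeling, and Ornstein and Weiss \cite{ow} showed that no estimator recovers every ergodic process in Wasserstein distance from a sample path. This raises the question whether a distribution can be preserved without being learned.

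We show that it can, at every positive rate. Our results are as follows.
\begin{enumerate}
\item There is a fixed statistic of arbitrarily small rate such that resampling an image uniformly, subject to that statistic and to any further constraints, asymptotically preserves \emph{every} stationary law (Theorem~\ref{thm:stat}). This turns any codec into a distribution-preserving one with twice the MSE. It gives universal codes within any $\eps>0$ of the known-source optimum (Theorem~\ref{thm:code}).
\item Preserving all ergodic laws is possible if and only if the message length plus the logarithm of the number of training images grows linearly in the number of pixels (Theorem~\ref{thm:budget}). Hence any method whose output law is that of a learned generator needs exponentially many images, at rates where our codes need none.
\item The slack $\eps$ cannot be removed, even with subexponentially many training images (Theorem~\ref{thm:slack}). The exact analogue of Ziv's theorem is therefore false for DPLC.
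\item For arbitrary, possibly nonstationary, sources we prove matching upper and lower bounds on the mismatch in terms of the rate and two block entropies (Theorem~\ref{thm:minimax}).
\end{enumerate}
Throughout, the mismatch concerns the joint law of the entire image, including dependence at scales far too large to be estimated from it. The main tool is a form of Austin's decomposition of a measure into concentrated measures, which underlies his proof of the weak Pinsker property \cite{austin}.

\textbf{Outline.} Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:codes} constructs the universal codes. Sections~\ref{sec:limits} and~\ref{sec:minimax} give the converses and the quantitative bounds. Section~\ref{sec:related} covers related work. The proofs are in the appendices.

\section{Problem formulation}\label{sec:problem}

\textbf{Notation.} Logarithms are natural and rates are in nats per pixel. Pixels take values in a finite subset $\mc A$ of a Euclidean space, with $|\mc A|\ge2$ and diameter at most $1$. Fix $d\ge1$ (for images, $d=2$) and put $\Lambda_n=\{0,\dots,n-1\}^d$ and $\mc X_n=\mc A^{\Lambda_n}$. All side lengths are powers of two. The \emph{$k$-blocks} of an image are the cubes of side $k$ that partition it. We write
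\[
\|x-y\|^2=n^{-d}\sum_i|x_i-y_i|^2,\qquad \rho(x,y)=n^{-d}\,\#\{i:x_i\ne y_i\},
\]
and let $W$ be the Wasserstein distance with cost $\rho$, also known as Ornstein's $\bar d$-distance. Since $\|x-y\|^2\le\rho(x,y)\le C_{\mc A}\|x-y\|^2$, the statement $W\to0$ is unchanged if the cost is the MSE or the normalized Euclidean distance. Standard facts of information theory \cite{cover} are used freely.

\textbf{Setup.} A \emph{source} is an $\mc A$-valued random field on $\mathbb Z^d$, and $X$ denotes its restriction to $\Lambda_n$. A \emph{code of rate $R$} consists of an encoder that maps $X$ to a message $M$ with at most $e^{Rn^d}$ possible values, and a decoder that maps $M$ to $\hat X\in\mc X_n$. Both may be stochastic, but they share no randomness. The \emph{distortion} is $\ex\|X-\hat X\|^2$ and the \emph{mismatch} is $W(P_X,P_{\hat X})$.

A \emph{codebook} is a finite set $\mc C\subset(\conv\mc A)^{\Lambda_n}$. For a stationary source, let $\Delta_n(R)$ be the least value of $\ex\dist(X,\mc C)^2$ over codebooks with $|\mc C|\le e^{Rn^d}$. Product codebooks show that $\Delta_n(R)$ decreases to a limit $\Delta(R)$, which for ergodic sources is Shannon's distortion-rate function. Coding only a fraction $R'/R$ of the blocks gives
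\begin{equation}\label{eq:cont}
\Delta(R')\le\Delta(R)+(R-R')/R\qquad(0\le R'<R).
\end{equation}

\textbf{The benchmark for a known source.} Every code of rate $R$ satisfies
\begin{equation}\label{eq:bench}
\ex\|X-\hat X\|^2\ \ge\ \ex\|X-\ex[X|M]\|^2+\Delta_n(R)-W(P_X,P_{\hat X})\ \ge\ 2\Delta_n(R)-W(P_X,P_{\hat X}).
\end{equation}
Indeed, $X$ and $\hat X$ are independent given $M$, so the distortion is at least the sum of their expected conditional variances. The values of $\ex[\hat X|M]$ form a codebook $\mc C$, as do those of $\ex[X|M]$, and $\dist(\cdot,\mc C)^2$ is $1$-Lipschitz for $\rho$. Conversely, an optimal quantizer followed by posterior sampling has zero mismatch and distortion $2\Delta_n(R)$ \cite{blau,yan21}. The target is therefore $2\Delta(R)$.

\textbf{Learning rules.} A \emph{learning rule} with budgets $(R_n,T_n)$ maps a training set $\mc T$ of $T_n\ge0$ independent copies of $X$ to a code of rate $R_n$. A random seed, if used, counts as part of $\mc T$. The code is tested on a fresh copy of $X$. The distortion and mismatch of the rule are those of the trained code, averaged over $\mc T$. In particular, its mismatch is $\ex_{\mc T}W(P_X,P_{\hat X|\mc T})$. We call a rule \emph{distribution-preserving} if its mismatch tends to zero for every stationary ergodic source.

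\section{Universal codes for distribution-preserving lossy compression}\label{sec:codes}

\textbf{Challenges of matching the whole image.} One image of side $n$ reveals the statistics of patches with about $\log n$ pixels, and these can be sent at negligible rate. Matching patch laws is not enough, however. Consider a binary sequence in which each fair bit appears twice in a row, with a random phase. If patches are synthesized independently from the exact patch law, each picks its own phase, and the mismatch on long sequences stays bounded away from zero however large the patches are. In this example, sending the phase repairs the problem. A general source can have such structure at every scale, and the encoder must protect it without seeing it.

\textbf{Proposed method.} The encoder partitions $\mc X_n$ into cells and sends the cell containing $X$. The decoder draws $\hat X$ uniformly from that cell. The resulting transition matrix is doubly stochastic, so $H(\hat X)\ge H(X)$. We choose the cells so that this entropy inequality alone forces $P_{\hat X}$ to be close to $P_X$.

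\textbf{Constructing a sufficient statistic.} We write the empirical law of the patches as a mixture of laws with Gaussian-type concentration, and we label each patch with a component that explains it. The labels cost little rate. Given the labels, the laws of $X$ and $\hat X$ are both close in relative entropy to the product of the indicated components. That product is concentrated, so both are close to it in $W$. Any long-range dependence that matters for $W$ is thus carried by the labels, which the decoder receives and need not model.

\begin{theorem}\label{thm:stat}
For every $\eps>0$ there are maps $S_n$ on $\mc X_n$, with at most $e^{\eps n^d}$ values, such that every stationary source admits a sequence $\delta_n\to0$ with the following property. Let $N\ge n$, let $X$ be the restriction of the source to $\Lambda_N$, and let $\hat X$ be obtained from $X$ by any doubly stochastic kernel on $\mc X_N$ that preserves the value of $S_n$ on each $n$-block. Then
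\[
W(P_X,P_{\hat X})\le\delta_n .
\]
\end{theorem}

The proof is given in Appendix~\ref{app:stat}. The maps $S_n$ depend only on $\mc A$, $d$, and $\eps$.

\textbf{Controlling the distortion.} Theorem~\ref{thm:stat} lets us refine the cells freely. We first refine them by the nearest word $c$ of an ordinary codebook and by the distance to it. The triangle inequality would now lose a factor $4$ in MSE. A further refinement, costing $O(\log n)$ nats, makes $x-c$ and $\hat X-c$ almost nonnegatively correlated for every input $x$. This gives the optimal factor $2$.

\begin{theorem}\label{thm:code}
Let $\eps>0$.
\begin{enumerate}
\item[(i)] For any codebooks $\mc C_n$ there are codes of rate $n^{-d}\log|\mc C_n|+\eps+o(1)$ whose mismatch tends to zero for every stationary source, and such that
\[
\ex\big[\|x-\hat X\|^2\,\big|\,X=x\big]\le2\dist(x,\mc C_n)^2+3/n\qquad\text{for all }x\in\mc X_n .
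\]
\item[(ii)] For every $R>0$ there are codes of rate $R$ such that, for every stationary source,
\[
\lim_{n\to\infty}W(P_X,P_{\hat X})=0\qquad\text{and}\qquad\limsup_{n\to\infty}\ex\|X-\hat X\|^2\le2\Delta(R)+\eps .
\]
\end{enumerate}
The limits hold uniformly in $N\ge n$ when the code is applied separately to each $n$-block of an image of side $N$.
\end{theorem}

The proof is given in Appendix~\ref{app:code}. No mixing, Markov, or ergodicity assumption is made. By \eqref{eq:bench}, full knowledge of the source could lower the distortion in (ii) by at most $\eps$. By the last assertion, a code with a fixed receptive field preserves the law of arbitrarily large images to any prescribed accuracy. The size of the receptive field that is needed depends on the source and the accuracy.

\section{Limits of learning from data}\label{sec:limits}

\textbf{Rate versus training data.} Theorem~\ref{thm:code} needs $R>0$. The next result identifies exactly which budgets suffice.

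\begin{theorem}\label{thm:budget}
A distribution-preserving learning rule with budgets $(R_n,T_n)$ exists if and only if
\[
\liminf_{n\to\infty}\Big(R_n+\frac{\log(T_n+1)}{n^d}\Big)>0 .
\]
\end{theorem}

At $R_n=0$ this is a statement about generative modeling. For every $\gamma>0$, all ergodic sources can be learned in $W$ from $\lceil e^{\gamma n^d}\rceil$ images, however large their entropy. They cannot all be learned from $e^{o(n^d)}$ images. In the two-step method of \cite{dplc}, the reconstruction has the law of the generator at every rate, so this exponential lower bound applies to that method at every rate.

\textbf{The price of universality.} Theorem~\ref{thm:code} also needs $\eps>0$. In universal coding one usually removes such a slack by letting it decrease slowly with $n$. Here this is impossible.

\begin{theorem}\label{thm:slack}
For every $R>0$ there is a finite alphabet $\mc A\subset\mathbb R^3$ with the following property. For every distribution-preserving learning rule with $R_n\le R+o(1)$ and $\log(T_n+1)=o(n^d)$, some stationary ergodic source has
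\[
\limsup_{n\to\infty}\ex\|X-\hat X\|^2>2\Delta(R).
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:limits}. The source in Theorem~\ref{thm:slack} hides a sign field in the correlation of two faint color channels. A code with optimal distortion cannot spend positive rate on this field. A code that spends no rate on it cannot reproduce structure planted in it at the next scale. The cost of not knowing the source can thus be made arbitrarily small, but not zero.

\section{Mismatch as a function of the rate}\label{sec:minimax}

\textbf{Setup.} We now drop stationarity. For any random image $X\in\mc X_N$ and $k\le N$, let $h_k$ be $k^{-d}$ times the entropy of the content of a uniformly chosen $k$-block. Thus $h_N=N^{-d}H(X)$, and $h_k-h_N$ is the excess code length per pixel of the best model with i.i.d.\ $k$-blocks. For $k\le\ell$ and $0<b\le a$, define the minimax mismatch
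\[
\mc M_N=\inf_{\text{codes of rate }R}\ \sup\big\{W(P_X,P_{\hat X}):\ h_k-h_N\le a,\ \ h_\ell-h_N\le b\big\}.
\]

\begin{theorem}\label{thm:minimax}
For every $R>0$,
\[
\limsup_{N\to\infty}\mc M_N\le\frac{2a}{R}+2\sqrt{k^db}.
\]
Conversely, if $k^{-d}\le R\le1/136$, $a\ge4k^{-d}$, $b\ge\ell^{-d}$, and $N\ge2\ell$, then
\[
\mc M_N\ge c\,\min\Big\{1,\ \frac aR+\sqrt{k^db}\Big\},
\]
where $c>0$ is an absolute constant.
\end{theorem}

\textbf{Discussion.} The proof is given in Appendix~\ref{app:minimax}. It shows that the lower bound holds even if the code is told the exact law of every $\ell$-block, as it would be after unlimited training on such crops. The lower limits on $R$, $a$, and $b$ ask for a constant number of nats per block. In this range the mismatch has one part that decays like $1/R$ and one that does not depend on the rate. For a stationary source, both can be made small by taking first $k$ and then $\ell$ large.

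\section{Related work}\label{sec:related}

Distribution-preserving quantization goes back at least to \cite{li,saldi}. After \cite{dplc} and \cite{blau} it developed into rate-distortion-perception theory, surveyed in \cite{overview,stavrou}. As \cite{stavrou} points out, this theory typically assumes known source statistics. The universal representations of \cite{zhang} serve many distortion and perception targets for one known source, which is a different question. We know of no earlier code that preserves the law of the whole signal for all stationary sources, and of no earlier obstruction like Theorem~\ref{thm:slack}. The codebook in Theorem~\ref{thm:code}(ii) is Ziv's construction \cite{ziv}.

Sampling uniformly among signals with prescribed statistics is the basis of Julesz texture ensembles \cite{zhu} and of universal simulation \cite{merhav,martin}. There the full law is reproduced for restricted classes, such as memoryless or Markov sources. Rates of approximately sufficient statistics for parametric families are studied in \cite{hayashi}. Ornstein and Weiss \cite{ow} estimate every Bernoulli process in $\bar d$ from one sample path and show that this class is, in a certain sense, maximal. Our results show that any positive rate, or any exponential sample size, removes the restriction to Bernoulli processes.

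Passing from relative entropy to $\bar d$ through concentration is Marton's method \cite{marton,martonshields}. Austin \cite{austin} proved that every ergodic system splits into a Bernoulli system and one of arbitrarily small entropy. This is the conceptual source of Theorem~\ref{thm:stat}, but the splitting is built from the law of the process, whereas $S_n$ serves all laws at once. Lemma~\ref{lem:mix} is a variant of Austin's decomposition theorem. Discarding coordinates and using dual total correlation as a potential are his ideas. We include a short proof of the version we need, through approximate tensorization of entropy \cite{caputo}. The sources in Appendix~\ref{app:limits} are randomized versions of generalized Morse sequences \cite{keane}, and defeating a given code one scale at a time is in the spirit of \cite{ow,shields}.

\section{Conclusion}

At any positive rate, a stationary law can be preserved without being known, at a cost in distortion that is arbitrarily small but cannot always be zero. At rate zero the same guarantee takes exponentially many examples. In this sense DPLC is statistically much easier than generative modeling. Our codes are not practical: their cost is linear in the number of $n$-blocks, but we give no efficient procedure within a block. Efficient constructions, continuous alphabets, and the optimal universal tradeoff with common randomness remain open.

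\appendix

\section{Proof of Theorem \ref{thm:stat}}\label{app:stat}

\textbf{Concentrated mixtures.} For $Y=(Y_1,\dots,Y_m)$ with law $\mu$ on a finite product space, the total correlation and the dual total correlation are
\[
\TC(\mu)=\sum_iH(Y_i)-H(Y),\qquad\DTC(\mu)=H(Y)-\sum_iH(Y_i|Y_{-i}),
\]
where $Y_{-i}$ omits coordinate $i$. Both are nonnegative by the chain rule. The \emph{information} of a finite mixture $\mu=\sum_wp_w\mu_w$, with all $p_w>0$, is
\[
J=H(\mu)-\sum_wp_wH(\mu_w)=\sum_wp_w\KL(\mu_w\|\mu).
\]

\begin{lemma}[after Austin \cite{austin}]\label{lem:mix}
For every $\theta>0$ there are a set $\mc K$ containing all but at most $\TC(\mu)/\theta$ of the coordinates, and a finite mixture $\mu=\sum_wp_w\mu_w$ with $J\le2\theta m$, such that the following holds. If $f$ depends only on the coordinates in $\mc K$ and changes by at most $1$ when one coordinate changes, then
\begin{equation}\label{eq:mgf}
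\log\ex_{\mu_w}e^{\lambda(f-\ex_{\mu_w}f)}\le m\lambda^2/4\qquad\text{for all }w\text{ and all }\lambda\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Start with $\mc K=\{1,\dots,m\}$. While some $i\in\mc K$ has $I(Y_i;Y_{\mc K\setminus i})>\theta$, remove it. A removal lowers the total correlation of $Y_{\mc K}$ by exactly this mutual information, so there are at most $\TC(\mu)/\theta$ removals. At the end, the law $\mu_{\mc K}$ of $Y_{\mc K}$ satisfies
\[
\DTC(\mu_{\mc K})\le\sum_{i\in\mc K}I(Y_i;Y_{\mc K\setminus i})\le\theta m .
\]
It suffices to decompose $\mu_{\mc K}$, because extending each component by the conditional law of $Y$ given $Y_{\mc K}$ does not change $J$.

Let $F=\DTC-\frac12H$, and choose a finite mixture $\mu_{\mc K}=\sum_wp_w\nu_w$ that minimizes $\sum_wp_wF(\nu_w)$. The minimum is attained because the graph of $F$ over the probability simplex is compact, and hence so is its convex hull. Comparison with the one-term mixture gives
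\[
\tfrac12J\le\DTC(\mu_{\mc K})-\sum_wp_w\DTC(\nu_w)\le\theta m .
\]

Fix a component $\nu=\nu_w$ and a law $\nu'\ll\nu$. Splitting $\nu$ further cannot lower the objective, so for small $t>0$,
\[
F(\nu)\le tF(\nu')+(1-t)F\Big(\frac{\nu-t\nu'}{1-t}\Big).
\]
The function $F$ is smooth near $\nu$ among laws with the same support. Differentiating at $t=0$ gives $F(\nu')-F(\nu)-\nabla F(\nu)\cdot(\nu'-\nu)\ge0$. With $H$ in place of $F$, the expression on the left equals $-\KL(\nu'\|\nu)$. Since $F(\nu)=\frac12H(\nu)-\sum_{i\in\mc K}[H(\nu)-H(\nu_{-i})]$, we obtain
\begin{equation}\label{eq:at}
\KL(\nu'\|\nu)\le2\sum_{i\in\mc K}\big[\KL(\nu'\|\nu)-\KL(\nu'_{-i}\|\nu_{-i})\big].
\end{equation}
The $i$-th bracket is the $\nu'$-average of the divergence between the conditional laws of coordinate $i$ given the others.

We finish with Herbst's argument. Take $\nu'\propto e^{\lambda f}\nu$ and $\psi(\lambda)=\log\ex_\nu e^{\lambda f}$. Given all coordinates but one, $f$ ranges over an interval of length at most $1$, so its variance under any law is at most $1/4$. The divergence of an exponential tilt is $\int_0^\lambda t\operatorname{Var}_t(f)\,dt$, where $\operatorname{Var}_t$ is the variance under the tilt by $e^{tf}$. Each bracket is therefore at most $\lambda^2/8$. Now \eqref{eq:at} reads $\lambda\psi'-\psi\le m\lambda^2/4$, that is, $(\psi/\lambda)'\le m/4$. Integrating from $0$ gives \eqref{eq:mgf}.
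\end{proof}

\textbf{Labeling a sequence.} The \emph{type} of a sequence is its empirical law. We need a standard covering argument with an error term that is uniform over mixtures.

\begin{lemma}\label{lem:cover}
There are numbers $\kappa_L=o(L)$, depending only on $L$, with the following property. Let $\mu$ be the type of a sequence of length $L$, and let $\mu=\sum_wp_w\mu_w$ have information $J$. Then there is a list of at most $e^{LJ+\kappa_L}$ label sequences such that, for every $y$ of type $\mu$, some $(w_1,\dots,w_L)$ in the list satisfies
\[
-\log\prod_{i=1}^L\mu_{w_i}(y_i)\le LH(\mu)-LJ+\kappa_L .
\]
\end{lemma}

\begin{proof}
Put $\iota(w,z)=\log(\mu_w(z)/\mu(z))$. Under the joint law $p_w\mu_w(z)$ it has mean $J$. It is at most $\log L$, since $\mu(z)\ge1/L$, and $\pr(\iota<-t)\le e^{-t}$. Hence $\ex\iota^2\le\log^2L+2$. Set $s=(2L(\log^2L+2))^{1/2}$.

Fix $y$ of type $\mu$, and draw the $w_i$ independently with probabilities $p_w\mu_w(y_i)/\mu(y_i)$. Then $\sum_i\iota(w_i,y_i)$ has mean $LJ$ and variance at most $s^2/2$. So the event $|\sum_i\iota(w_i,y_i)-LJ|\le s$ has probability at least $1/2$. By a change of measure, it has probability at least $\frac12e^{-LJ-s}$ under $p^{\otimes L}$. On this event the required inequality holds with $s$ in place of $\kappa_L$, because $\prod_i\mu(y_i)=e^{-LH(\mu)}$.

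There are at most $L^L$ sequences of type $\mu$. By the union bound, $\lceil2e^{LJ+s}(L\log L+1)\rceil$ independent draws from $p^{\otimes L}$ serve all of them with positive probability. Take $\kappa_L=s+\log(3L\log L+3)$.
\end{proof}

\textbf{The basic statistic.} We use three scales $k\le\ell\le n$, and call the $n$-blocks \emph{tiles} and the $\ell$-blocks \emph{patches}. A tile has $L=(n/\ell)^d$ patches. Their type $\mu$ is a law on $\mc X_\ell$. Let $\tau_k(\mu)$ be $\ell^{-d}$ times the total correlation of $\mu$, viewed as the joint law of the $(\ell/k)^d$ $k$-blocks of a patch. Note that $\tau_\ell=0$.

Fix $r>0$ and a function $\mu\mapsto k(\mu)\le\ell$. For each type $\mu$, apply Lemma~\ref{lem:mix} with the $k(\mu)$-blocks as coordinates and $\theta=r\,k(\mu)^d/2$. The mixture has information $J(\mu)\le r\ell^d$, and the fraction of blocks outside $\mc K$ is at most $2\tau_{k(\mu)}(\mu)/r$. Fix a list for it as in Lemma~\ref{lem:cover}. For a tile $x$, let $U(x)$ consist of its type and the first label sequence in the list that serves $x$.

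There are at most $(L+1)^{|\mc A|^{\ell^d}}$ types. Put
\[
\omega=n^{-d}\big(|\mc A|^{\ell^d}\log(L+1)+2\kappa_L\big).
\]
Then $U$ takes at most $e^{(r+\omega)n^d}$ values, and $\omega\to0$ as $n\to\infty$ provided $\ell^d=o(\log n)$.

\begin{proposition}\label{prop:core}
Let $X$ be any random element of $\mc X_N$, $N\ge n$, with block entropies $h_k$ as in Section~\ref{sec:minimax}. Let $\mu$ be the type of a uniformly chosen tile of $X$. Let $\hat X$ be obtained from $X$ by a doubly stochastic kernel that preserves $U$ on every tile. Then for every $k\le\ell$,
\begin{align}
\ex\,\tau_k(\mu)&\le h_k-h_N+\omega,\label{eq:tau}\\
W(P_X,P_{\hat X})&\le\frac2r\,\ex\,\tau_{k(\mu)}(\mu)+\pr\big(k(\mu)>k\big)+2\sqrt{k^d(h_\ell-h_N+\omega)}.\label{eq:core}
\end{align}
\end{proposition}

\begin{proof}
At most $e^{LH(\mu)}$ tiles have type $\mu$. Describing each tile by its type and its index within the type gives $h_N\le\ell^{-d}\ex H(\mu)+\omega$. By concavity of entropy, the expected sum of the entropies of the $k$-block marginals of $\mu$ is at most $\ell^dh_k$. Together these prove \eqref{eq:tau}.

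Let $\mathbf U$ collect the values of $U$ on all tiles. It is the same for $X$ and $\hat X$. A value $u$ of $\mathbf U$ assigns a mixture component to every patch. Let $\nu_u$ be the product of these components. For $Z\in\{X,\hat X\}$, since $\mathbf U$ is a function of $Z$,
\[
\ex\KL(P_{Z|\mathbf U}\|\nu_{\mathbf U})=\ex[-\log\nu_{\mathbf U}(Z)]+H(\mathbf U)-H(Z).
\]
A tile of type $\mu$ contributes at most $LH(\mu)-LJ(\mu)+\kappa_L$ to $-\log\nu_{\mathbf U}(Z)$. The entropy of its statistic is at most the logarithm of the number of types plus the mean of $LJ(\mu)+\kappa_L$. The terms in $J$ cancel. Moreover, $\ex H(\mu)\le\ell^dh_\ell$ by concavity, and $H(\hat X)\ge H(X)$ because the kernel is doubly stochastic. Summing over the tiles gives
\begin{equation}\label{eq:kl}
\ex\KL(P_{Z|\mathbf U}\|\nu_{\mathbf U})\le N^d(h_\ell-h_N+\omega)\qquad\text{for }Z\in\{X,\hat X\}.
\end{equation}

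Given $u$, call a pixel \emph{kept} if its tile has $k(\mu)\le k$ and its $k(\mu)$-block lies in the set $\mc K$ for that type. The expected fraction of pixels that are not kept is at most the sum of the first two terms in \eqref{eq:core}. Let $\rho_u(x,y)$ be $N^{-d}$ times the number of kept pixels at which $x$ and $y$ differ.

Let $f$ be $1$-Lipschitz for the pseudometric $\rho_u$. It depends only on kept pixels, and changing a block of side $k'$ changes it by at most $(k'/N)^d$. Integrate out the patches one at a time, applying \eqref{eq:mgf} at each step. Averaging over a patch preserves the Lipschitz property in the others. A patch with block side $k'\le k$ contributes at most
\[
\frac{\lambda^2}4\Big(\frac\ell{k'}\Big)^d\Big(\frac{k'}N\Big)^{2d}\le\frac{\lambda^2\ell^dk^d}{4N^{2d}},
\]
and the other patches contribute nothing. Hence $\log\ex_{\nu_u}e^{\lambda(f-\ex_{\nu_u}f)}\le\lambda^2k^d/(4N^d)$. For any law $P$, the variational formula for relative entropy now gives
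\[
\ex_Pf-\ex_{\nu_u}f\le\inf_{\lambda>0}\Big(\frac{\KL(P\|\nu_u)}\lambda+\frac{\lambda k^d}{4N^d}\Big)=\sqrt{k^dN^{-d}\KL(P\|\nu_u)} .
\]
By Kantorovich--Rubinstein duality, the right side bounds the $\rho_u$-Wasserstein distance from $P$ to $\nu_u$. Apply this to $P_{X|\mathbf U=u}$ and $P_{\hat X|\mathbf U=u}$, and couple these two laws optimally for $\rho_u$. By the triangle inequality, Jensen's inequality, and \eqref{eq:kl}, the mean cost on kept pixels is at most the last term of \eqref{eq:core}. Adding the pixels that are not kept completes the proof.
\end{proof}

\textbf{One statistic for all sources.} The right block side depends on the unknown source and on the desired accuracy. We therefore send many basic statistics at once, with summable rates. Choose $\ell=\ell(n)\to\infty$ with $\ell\le n$ and $\ell^d=o(\log n)$. For $j\ge1$, let $U_j$ be the basic statistic with
\[
r_j=\eps2^{-j-1},\qquad k_j(\mu)=\min\{k\le\ell:\ \tau_k(\mu)\le r_j/j\}.
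\]
Set $j_n=\lfloor\eps/(2\omega)\rfloor$, which tends to infinity, and $S_n=(U_1,\dots,U_{j_n})$. Since $\sum_jr_j+j_n\omega\le\eps$, the map $S_n$ has at most $e^{\eps n^d}$ values.

For a stationary source, $h_k$ does not depend on $N$. By subadditivity it decreases to a limit $h$. Fix $j$ and $k$, and take $n$ so large that $j\le j_n$ and $k\le\ell$. If $k_j(\mu)>k$ then $\tau_k(\mu)>r_j/j$. Proposition~\ref{prop:core} for $U_j$ and Markov's inequality give
\[
W(P_X,P_{\hat X})\le\frac2j+\frac j{r_j}(h_k-h+\omega)+2\sqrt{k^d(h_\ell-h+\omega)} .
\]
This bound depends neither on $N$ nor on the kernel. Let $n\to\infty$, then $k\to\infty$, and then $j\to\infty$. \qed

\section{Proof of Theorem \ref{thm:code}}\label{app:code}

\textbf{Part (i).} Group together the images $x$ that have the same value of $S_n$, the same nearest word $c\in\mc C_n$ (with ties broken in a fixed way), and the same value of $\lfloor n\|x-c\|^2\rfloor$. There are at most $(n+1)|\mc C_n|e^{\eps n^d}$ groups.

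Fix a group $\mc G$ and write $v_x=x-c$, so that $\|v_x\|\le1$. Choose $\mc S\subset\mc G$ to maximize
\[
\|\sigma_{\mc S}\|+|\mc S|/n,\qquad\text{where }\sigma_{\mc S}=\sum_{x\in\mc S}v_x .
\]
The maximum is at least $|\mc G|/n$ and at most $(1+1/n)|\mc S|$, so $|\mc S|\ge|\mc G|/(n+1)$. For $x\in\mc S$, comparison with $\mc S\setminus\{x\}$ gives $\|\sigma_{\mc S}-v_x\|\le\|\sigma_{\mc S}\|+1/n$. By Cauchy--Schwarz,
\begin{equation}\label{eq:corr}
\langle v_x,\sigma_{\mc S}\rangle=\|\sigma_{\mc S}\|^2-\langle\sigma_{\mc S}-v_x,\sigma_{\mc S}\rangle\ge-\|\sigma_{\mc S}\|/n\ge-|\mc S|/n .
\end{equation}
Declare $\mc S$ a cell, remove it from $\mc G$, and repeat. The group is exhausted after at most $1+(n+1)n^d\log|\mc A|$ steps, which gives the stated rate.

If $x\in\mc S$ and $\hat X$ is uniform on $\mc S$, then \eqref{eq:corr} yields
\[
\ex\|x-\hat X\|^2=\|v_x\|^2+\ex\|v_{\hat X}\|^2-\frac{2\langle v_x,\sigma_{\mc S}\rangle}{|\mc S|}\le2\|v_x\|^2+\frac3n .
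\]
The kernel from $x$ to $\hat X$ is symmetric and preserves $S_n$. The same is true of its product over the tiles of a larger image. Theorem~\ref{thm:stat} therefore bounds the mismatch, uniformly in $N$.

\textbf{Part (ii).} Take $0<\eps'\le\min\{\eps,1\}R/4$ and $R'=R-2\eps'$. Let $\ell\to\infty$ with $\ell^d=o(\log n)$, and fix a $(1/\ell)$-net in $\conv\mc A$ of size $\ell^{O(1)}$. For each list of $\lfloor e^{R'\ell^d}\rfloor$ patches with pixels in the net, form all images whose patches come from that list. Let $\mc C_n$ be the union over all lists.

The logarithm of the number of lists is $O(e^{R'\ell^d}\ell^d\log\ell)=o(n^d)$, so $n^{-d}\log|\mc C_n|\le R'+o(1)$. For any stationary source, one of the lists is an optimal codebook for patches, rounded to the net. Hence $\ex\dist(X,\mc C_n)^2\le\Delta_\ell(R')+2/\ell$.

Apply part (i) with $\eps'$. The rate is at most $R$ for large $n$, and for the finitely many other $n$ we use a constant code. By \eqref{eq:cont}, the limiting distortion is at most $2\Delta(R')\le2\Delta(R)+\eps$. By stationarity, applying the code tile by tile does not change the distortion. \qed

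\begin{remark}
The same message serves intermediate perception targets, by the interpolation of \cite{freirich,yan22}. Put $D_n=\ex\dist(X,\mc C_n)^2$ and let $\alpha\in[0,1]$. By \eqref{eq:corr}, the output $c+\alpha(\hat X-c)$ has distortion at most $(1+\alpha^2)D_n+o(1)$. By the triangle inequality through $\hat X$, its quadratic Wasserstein distance to $P_X$ is at most $(1-\alpha)\sqrt{D_n}+o(1)$. With $\Delta(R)$ in place of $D_n$, this is the optimal curve for a known source.
\end{remark}

\section{Proofs of Theorems \ref{thm:budget} and \ref{thm:slack}}\label{app:limits}

\textbf{Hidden sign fields.} Fix a surjection $\pi\colon\mc A\to\{\pm1\}$ and laws $Q_{\pm1}$ on $\pi^{-1}(\pm1)$. For a $\pm1$-valued field $B$, let $X[B]$ be the source whose pixels are independent given $B$, with laws $Q_{B_i}$. Applying $\pi$ to each pixel recovers $B$. If $B$ is stationary and ergodic then so is $X[B]$, being a factor of the product of $B$ with an i.i.d.\ field.

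For a \emph{pattern} $w\in\{\pm1\}^{\Lambda_s}$, let $B^w$ be obtained by tiling $\mathbb Z^d$ with copies of $w$, multiplying the copies by independent fair signs, and shifting by a uniform offset in $\Lambda_s$. This field is stationary. It is ergodic by the law of large numbers. In mutual informations, fields are understood to be restricted to $\Lambda_n$.

\begin{proposition}\label{prop:hidden}
Suppose that, along an infinite set of sizes $n$, a learning rule has $\log(T_n+1)=o(n^d)$ and satisfies, for every pattern $w$,
\begin{equation}\label{eq:noinfo}
I(B^w;M\,|\,\mc T)=o(n^d)\quad\text{on the source }X[B^w].
\end{equation}
Then there is a stationary ergodic $B$ such that the mismatch of the rule on $X[B]$ is at least $1/6$ for infinitely many $n$.
\end{proposition}

\begin{proof}
\emph{A random larger pattern.} Fix a pattern $w$ of side $s$, and let $n\ge s$ tend to infinity in the given set. Let $s'$ be the least power of two with $s'\ge n^2(T_n+1)^2$, so that $\log s'=o(n^d)$. Define a pattern $w'$ of side $s'$ by placing $\xi_iw$ on the $i$-th $s$-block of $\Lambda_{s'}$, where the $\xi_i$ are independent fair signs.

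A \emph{window} is a translate of $\Lambda_n$ with corner in $\{0,\dots,s'-n-1\}^d$. A uniform corner is uniform modulo $s$. Given $\xi$, let $P^\xi$ be the law of the image obtained by restricting $w'$ to a uniform window, multiplying by a fair sign, and drawing the pixels from $Q_{\pm1}$. We train and test the rule on $P^\xi$.

Say that a \emph{collision} occurs if two of the $T_n+1$ windows meet a common $s$-block. For a given pair this has probability at most $4n/(s'-n)$, so $\pr(\text{collision})=O(1/n)$. Call an $s$-block \emph{free} if it meets no training window. Let $\mc D$ be the set of restrictions of $\pm w'$ to windows that meet only free blocks. Without a collision, the test image has $\pi(X)\in\mc D$.

\emph{The reconstruction is far from $\mc D$.} Let $\Theta$ consist of $\mc T$, the corners and signs of all $T_n+1$ windows, and the $\xi_i$ on blocks that are not free. Given $\Theta$, the remaining signs $\xi^\circ$ are independent and fair.

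Fix $z\in\{\pm1\}^{\Lambda_n}$ and a window that meets only free blocks. The unnormalized inner product of $z$ with $w'$ on that window is $\sum_ic_i\xi_i$, where $|c_i|\le s^d$ and $\sum_i|c_i|\le n^d$. Hamming distance at most $1/4$ means inner product at least $n^d/2$. Hoeffding's inequality and the union bound give
\[
\pr\big(\rho(z,\mc D)\le\tfrac14\,\big|\,\Theta\big)\le p:=2(s')^d\exp\big(-n^d/(8s^d)\big).
\]
An event that has probability at most $p<1$ under the product of two marginals has probability at most $(I+\log2)/\log(1/p)$ under the joint law, where $I$ is the mutual information. This is data processing for relative entropy. Given $\Theta$, we have the Markov chain $\xi^\circ\to\pi(X)\to M\to\hat X$. Hence, for large $n$,
\begin{equation}\label{eq:fano}
\pr\big(\rho(\pi(\hat X),\mc D)\le\tfrac14\,\big|\,\Theta=\vartheta\big)\le\frac{I(\pi(X);M\,|\,\Theta=\vartheta)+\log2}{n^d/(8s^d)-o(n^d)} .
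\end{equation}

Given corners with no collision, and averaging over $\xi$, the $T_n+1$ images have exactly the law of independent samples of $X[B^w]$ with the corresponding offsets. On that event the mutual information in \eqref{eq:fano} is a function of $\mc T$ and the test offset $O$, and it is the same function as for the source $X[B^w]$. Since it is nonnegative, its integral over that event is at most $I(B^w;M|\mc T,O)$. This is at most $I(B^w;M|\mc T)$, because $M$ is independent of $O$ given $(B^w,\mc T)$. By \eqref{eq:noinfo}, we conclude that $\pr(\rho(\pi(\hat X),\mc D)\le1/4)\to0$.

\emph{Fixing the pattern.} The function $\varphi(x)=\min\{1/4,\rho(\pi(x),\mc D)\}$ is $1$-Lipschitz for $\rho$, and it is determined by $\xi$ and the training windows. We have $\ex\varphi(X)=o(1)$ and $\ex\varphi(\hat X)=1/4-o(1)$. So the mismatch of the rule on $P^\xi$, averaged over $\xi$, is at least $1/4-o(1)$. The mismatch is at most $1$, and the average $\bar\xi$ of the signs tends to $0$ in probability. Thus, for any $\gamma>0$ and all large $n$ in the given set, we can fix $\xi$ with $|\bar\xi|\le\gamma$ and mismatch at least $1/5$.

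Now let $w''$ be any pattern tiled by copies of $\pm w'$. On $\Lambda_n$, the law of $X[B^{w''}]$ is within $dn/s'$ of $P^\xi$ in total variation. Replacing one law by the other changes the mismatch of the rule by at most $(T_n+2)dn/s'=O(1/n)$. Hence, if $n$ was taken large enough, the mismatch at size $n$ is at least $1/6$ for every such $w''$.

\emph{Iteration.} Start from a one-pixel pattern $w_1$. Obtain $w_{j+1}$ from $w_j$ by the step above, with $\gamma=1/j$ and a size $n_j\ge j$. The sides $s_j$ of the patterns tend to infinity. Let $B$ be a subsequential weak limit of the fields $B^{w_j}$. It is stationary. The mismatch at size $n_j$ is continuous in the law on $\Lambda_{n_j}$, so on $X[B]$ it is at least $1/6$ for every $j$.

It remains to check ergodicity. Almost surely, $B$ is a shifted tiling by $\pm w_{j+1}$ for every $j$, since this is a closed condition. Let $f$ be a function of finitely many pixels. The patterns $w_j$ and $-w_j$ occur in $\pm w_{j+1}$ with frequencies within $1/j$ of $1/2$. So for every such tiling, the average of the translates of $f$ over $\Lambda_N$ is within $O_f(1/s_j+1/j+s_{j+1}/N)$ of a constant that depends only on $f$ and $w_j$. The spatial averages of $f$ therefore converge to a deterministic limit, and $B$ is ergodic.
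\end{proof}

\textbf{Proof of Theorem \ref{thm:budget}.} Suppose the lower limit is zero. Along a subsequence, $R_n\to0$ and $\log(T_n+1)=o(n^d)$. Since $I(B^w;M|\mc T)\le R_nn^d$, Proposition~\ref{prop:hidden} applies for any choice of $\pi$ and $Q_{\pm1}$. So no rule with these budgets is distribution-preserving.

Suppose the lower limit exceeds $3\gamma>0$, and take the codes of Theorem~\ref{thm:code}(ii) with rate $\gamma$. If $R_n\ge\gamma$, use that code. Otherwise, for large $n$, we have $T_n+1\ge e^{2\gamma n^d}$. In that case send nothing. The decoder picks a training image uniformly at random, encodes it, and decodes the message. The expected total variation distance between the empirical and the true law of the message is at most $(e^{\gamma n^d}/T_n)^{1/2}\to0$. The mismatch exceeds that of the code by at most this amount. \qed

\medskip
\textbf{Proof of Theorem \ref{thm:slack}.} Let $\mc V\subset[0,1/2]$ be finite with $\log|\mc V|>R$. Let $\Delta_V$ be the distortion-rate function of an i.i.d.\ field $V$ that is uniform on $\mc V$. It is convex, positive at $R$, and zero at $\log|\mc V|$. So there is $\sigma>0$ with
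\begin{equation}\label{eq:slope}
\Delta_V(R')\ge\Delta_V(R)-\sigma(R'-R)\qquad\text{for all }R'\ge0 .
\end{equation}
Choose $0<\eta\le1/4$ with $8\eta^2\le\sigma$, and put $\mc A=\mc V\times\{\pm\eta\}^2$. Define
\[
X[B]_i=(V_i,\ \eta Z_i,\ \eta Z_iB_i),
\]
where $Z$ is a field of independent fair signs and $V,Z,B$ are independent. Here $\pi$ is the sign of the product of the last two channels.

Suppose that a distribution-preserving rule with the stated budgets has limiting distortion at most $2\Delta(R)$ on every stationary ergodic source. We may assume $R_n\ge R$ and $R_n\to R$. We verify \eqref{eq:noinfo} for $B=B^w$.

Apply the first inequality of \eqref{eq:bench} given $\mc T$. The mismatch vanishes, and $\Delta_n(R_n)\ge\Delta(R_n)\ge\Delta(R)-o(1)$ by \eqref{eq:cont}. Hence
\begin{equation}\label{eq:mmseup}
\ex\|X-\ex[X|M,\mc T]\|^2\le\Delta(R)+o(1)\le\Delta_V(R)+2\eta^2+o(1),
\end{equation}
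where the last step codes the first channel only.

Put $r_n=n^{-d}I(Z,B;M|\mc T)$. By independence, $n^{-d}I(V;M|\mc T)\le R_n-r_n$. By the converse to the source coding theorem, the first channel contributes at least $\Delta_V(R_n-r_n)$ to the left side of \eqref{eq:mmseup}. By Pinsker's inequality and the independence of the $Z_i$,
\[
n^{-d}\sum_i\ex\big(\ex[Z_i|M,\mc T]\big)^2\le2n^{-d}\sum_iI(Z_i;M|\mc T)\le2r_n .
\]
The same holds for the signs $Z_iB_i$, which are also independent and fair. So the last two channels contribute at least $2\eta^2(1-2r_n)$. With \eqref{eq:slope} and \eqref{eq:mmseup}, this gives $(\sigma-4\eta^2)r_n\le o(1)$.

Thus $r_n\to0$, and \eqref{eq:noinfo} holds for every $w$. By Proposition~\ref{prop:hidden} the rule is not distribution-preserving, a contradiction. \qed

\section{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

\textbf{Upper bound.} Use the basic statistic with $n=N$, $k(\mu)\equiv k$, and $r=R-\omega$, which is positive for large $N$. Send $U(X)$ and decode uniformly among the images with that statistic. Proposition~\ref{prop:core} bounds the mismatch by $2(a+\omega)/(R-\omega)+2\sqrt{k^d(b+\omega)}$, and $\omega\to0$.

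\textbf{A family of hard sources.} Let $s\le\ell$ and $\alpha\in(0,1]$. Let $\mc S\subset\mc X_s$ have even size, pairwise $\rho$-distances at least $\delta>0$, and
\begin{equation}\label{eq:size}
\log|\mc S|\ge4(Rs^d+1).
\end{equation}
Under the law $Q$, let the $s$-blocks $X_i$ be independent and uniform on $\mc S$. Pair each block $i$ in one half of the image with its translate $i'$ by $N/2$ in the first coordinate. For functions $f_i\colon\mc S\to\{\pm1\}$ of mean zero, define
\[
P_f(x)=Q(x)\prod_{\text{pairs}}\big(1+\alpha f_i(x_i)f_{i'}(x_{i'})\big).
\]
No $\ell$-block contains both members of a pair, so each $\ell$-block has the same law as under $Q$. Each pair loses entropy at most its $\chi^2$-divergence from the uniform law, which is $\alpha^2$. Thus
\begin{equation}\label{eq:ent}
h_\ell=s^{-d}\log|\mc S|,\qquad h_\ell-h_N\le\alpha^2/(2s^d).
\end{equation}
We claim that every code of rate $R$ has mismatch at least $\alpha\delta/8$ on some $P_f$.

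Extend $f_i$ to $\mc X_s$ by $f_i(y)=\sum_{z\in\mc S}f_i(z)(1-2\rho(y,z)/\delta)_+$. At most one term is nonzero, and the separation of $\mc S$ makes the extension $(2/\delta)$-Lipschitz. Let $g_f(x)$ be the average of $f_i(x_i)f_{i'}(x_{i'})$ over the pairs. It is $(4/\delta)$-Lipschitz and has mean $\alpha$ under $P_f$.

Choose the $f_i$ independently and uniformly at random, and put $\Gamma(z,y)=\ex_f[f_i(z)f_i(y)]$. Then $\ex_ff_i(y)=0$ and $|\Gamma|\le1$. For $z\in\mc S$,
\[
|\Gamma(z,y)|\le\mathbf 1\{\rho(z,y)<\delta/2\}+\frac1{|\mc S|-1}.
\]
The code does not depend on $f$. Expanding the density of $P_f$ therefore gives
\[
\ex_f\ex_{P_f}g_f(\hat X)=\alpha\operatorname*{avg}_{\text{pairs}}\ex_Q\big[\Gamma(X_i,\hat X_i)\Gamma(X_{i'},\hat X_{i'})\big]\le\alpha\operatorname*{avg}_i\ex_Q|\Gamma(X_i,\hat X_i)| .
\]
Under $Q$, the average of $I(X_i;M)$ is at most $Rs^d$. If $\rho(X_i,\hat X_i)<\delta/2$, then rounding $\hat X_i$ to $\mc S$ recovers $X_i$. By Fano's inequality and \eqref{eq:size}, the average probability of this event is at most $1/4$. Also $1/(|\mc S|-1)\le1/4$. So the last display is at most $\alpha/2$, and the mean mismatch is at least $(\alpha/2)(\delta/4)$. This proves the claim.

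\textbf{The term $\sqrt{k^db}$.} Put $K=k^d$ and use two letters of $\mc A$. By Hoeffding's inequality, a ball of radius $1/4$ contains at most a fraction $e^{-K/8}$ of the binary $k$-blocks. A greedy choice thus gives at least $e^{K/8}$ blocks at pairwise distance at least $1/4$. Since $RK\ge1$ and $17R\le1/8$, we can select a subset $\mc S_0$ whose size $q$ is a power of two with
\[
16RK\le\log q\le17RK .
\]
Take $s=k$, $\mc S=\mc S_0$, $\delta=1/4$, and $\alpha=\min\{1,\sqrt{Kb}\}$. Condition \eqref{eq:size} holds. By \eqref{eq:ent}, $h_k-h_N=h_\ell-h_N\le b\le a$. Hence $\mc M_N\ge\min\{1,\sqrt{Kb}\}/32$.

\textbf{The term $a/R$.} Put $m=(\ell/k)^d$ and $\beta=\min\{1/4,\,a/(34R)\}$. At most $2^mq^{\beta m}$ words of $\mc S_0^m$ differ from a given word in at most $\beta m$ positions. Choose words greedily, and drop one if their number is odd. This gives a set $\mc S\subset\mc S_0^m\subset\mc X_\ell$ of even size, with pairwise $\rho$-distances at least $\delta=\beta/4$ and
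\[
\log|\mc S|\ge m\big((1-\beta)\log q-2\log2\big)\ge10R\ell^d .
\]
Take $s=\ell$ and $\alpha=1$. Condition \eqref{eq:size} holds because $R\ell^d\ge1$. By \eqref{eq:ent}, $h_\ell-h_N\le1/(2\ell^d)\le b$. Since $h_k\le K^{-1}\log q$,
\[
h_k-h_N\le\frac{\beta\log q+2\log2}K+\frac1{2\ell^d}\le17R\beta+\frac2K\le a .
\]
Hence $\mc M_N\ge\beta/32$. The two lower bounds together prove the theorem. \qed

\end{document}
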